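# HIDING THE SEED COSTS ONE NAT: CLASSIFICATION IN CROSS-DOMAIN LOSSY COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a downstream classifier loses by not holding the random seed shared by the encoder and decoder in cross-domain lossy compression. For a fixed code the loss can be arbitrarily large. We show that redesigning the code makes it bounded, for every finite source, label, target distribution and distortion measure. The new code has the exact target distribution, no more distortion, and at most $1+\varepsilon$ additional nats of rate. Its reconstruction alone predicts the label as well as the old reconstruction and seed together, up to $3\log(1/\varepsilon)+40$ nats. The rate constant is optimal: with less than one additional nat, the classification loss is unbounded, even under mean-squared error. The proof also gives a two-sided strong functional representation lemma and a single-letter tradeoff for classifiers that read a whole reconstructed block.

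## 1 INTRODUCTION

In cross-domain lossy compression, an encoder describes a degraded sample $X$ and a decoder outputs a sample $Y$ with a prescribed law $p_Y$. The two terminals share a random seed $U$ (Liu et al., 2022). Nguyen et al. (2026a) added a label $S$ and defined the one-shot distortion-rate-classification (DRC) function through the constraints $H(Y|U)\le R$ and $H(S|Y)\le C$.

These constraints treat the seed differently. The rate is conditioned on $U$, whereas the classifier receives only the restored sample. With $H(S|Y,U)$ in place of $H(S|Y)$, the problem is a linear program, and this is the program that the Bernoulli analysis of Nguyen et al. (2026a) sets up. With $H(S|Y)$, the problem is nonconvex and contains minimum entropy coupling. The two entropies can be far apart. If $S=X$ and $Y=X+U \bmod n$, with $X$ and $U$ uniform, they equal $0$ and $\log n$.

We therefore ask: *after the code has been optimized, what does it cost to withhold the seed from the classifier?* Our contributions are as follows.

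- We show that $1+\varepsilon$ nats of rate reduce the classification loss to a constant depending only on $\varepsilon$ (Theorem 1). Unlike the usual one-shot bounds, this has no term logarithmic in the rate. It also has no dependence on the alphabets.

- We show that no rate increment below one nat has this property (Theorem 2). The example is a random knockout tournament.

- We extend the strong functional representation lemma to an auxiliary variable that must be independent of each of two correlated variables (Theorem 3). We also determine the asymptotic DRC function for block classifiers (Theorem 4).

## 2 SYSTEM MODEL AND ONE-SHOT SETTING RESULTS

Logarithms are natural. An *instance* consists of a joint law $p_{S,X}$, a target law $p_Y$, and a distortion $d:\mathcal X\times\mathcal Y\to[0,\infty)$. Alphabets are finite except in Section 3.2, and symbols of probability zero are deleted.

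### 2.1 ONE-SHOT TRANSPORT WITH AND WITHOUT THE SEED

**Definition 1** (Code). *A code is a seed $U$ independent of $(S,X)$ and a map $f$ such that $Y=f(X,U)$ has law $p_Y$. Its rate is $H(Y|U)$.*

**Definition 2** (DRC Functions). *With infima over codes and $\inf\emptyset=\infty$, let*

$$D(R,C)=\inf\{\mathbb E\,d(X,Y):\ H(Y|U)\le R,\ H(S|Y)\le C\},$$

$$D_{\rm seed}(R,C)=\inf\{\mathbb E\,d(X,Y):\ H(Y|U)\le R,\ H(S|Y,U)\le C\}.$$

The first is the function of Nguyen et al. (2026a, Theorem 1). Replacing $U$ by the random map $f(\cdot,U)\in\mathcal Y^{\mathcal X}$ changes none of the quantities above. Hence seeds may be taken finite, finite infima are attained, and $D_{\rm seed}$ is the value of a linear program.

**Theorem 1.** *For every instance, all $R,C\ge0$ and all $0<\varepsilon\le1$,*

$$D\big(R+1+\varepsilon,\ C+3\log(1/\varepsilon)+40\big)\ \le\ D_{\rm seed}(R,C)\ \le\ D(R,C).$$

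*Proof.* See Appendices A.1 and A.2. □

Knowing $(Y,U)=(y,u)$ tells the classifier that $X$ lies in the cell $\{x:f(x,u)=y\}$. The proof moves probability among these cells until each $y$ uses, on average, only a bounded entropy's worth of them. The difficulty is to keep both marginals exact. Since $d$ is arbitrary, even a small repair of the marginals could be expensive.

**Theorem 2.** *For every $0\le a<1$ and $0\le b<\infty$, there are an instance with $S=X$ and mean-squared error (MSE) distortion, and numbers $R,C$, such that*

$$D(R+a,C+b)>D_{\rm seed}(R,C).$$

*Proof.* See Appendix A.3. □

Call $(a,b)$ *sufficient* if $D(R+a,C+b)\le D_{\rm seed}(R,C)$ for all instances and all $R,C$. The two theorems answer our question:

$$\inf\{a:\ (a,b)\text{ is sufficient for some finite }b\}=1\text{ nat}.$$

**Remark 1.** *We have not optimized the constant $40$. Theorem 1 is therefore informative for labels of high entropy, such as segmentation masks or label sequences. The construction is not claimed to be efficient, and $H(S|Y)$ refers to a classifier matched to the new code.*

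### 2.2 BERNOULLI CASE AND BINARY LABELS

The two functions already differ for Bernoulli sources. Let $X$ and $Y$ be fair bits, let $S=X$, and let $R=C=\frac12\log2$. The rate constraint allows a bijective map with probability at most $1/2$. Every feasible coupling is then a binary symmetric channel with crossover probability in $[1/4,3/4]$. Thus $H(S|Y)\ge H_b(1/4)>C$, where $H_b$ is the binary entropy, and $D(R,C)=\infty$.

Using the identity half of the time and a random constant otherwise gives $D_{\rm seed}(R,C)=1/4$. The formula of Nguyen et al. (2026a, Theorem 2) returns this second value, because its proof evaluates the classification loss as $\sum_up_U(u)H(S|f(X,u))=H(S|Y,U)$.

Some classification loss remains even at unlimited rate.

**Proposition 1.** *Every sufficient pair has $b\ge\log2$.*

*Proof.* Let $X\in\{0,\dots,n\}$ have mass $1/(2n)$ at each endpoint and $1/n$ elsewhere. Let $S$ be its parity, and let $Y$ be uniform on $\{\frac12,\dots,n-\frac12\}$. The minimum MSE, $1/4$, requires $|X-Y|=\frac12$. Matching masses from left to right shows that each $y$ then receives equal mass from its two neighbors, so $H(S|Y)=\log2$.

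This coupling is realized by moving the endpoints inward and all other points by $U/2$, where $U=\pm1$ is fair. Given $U$, only one output has two preimages, and it has probability $3/(2n)$. Hence $H(S|Y,U)\to0$ as $n\to\infty$. □

### 2.3 TWO-SIDED FUNCTIONAL REPRESENTATION

The method behind Theorem 1 applies to arbitrary triples of random variables. Write $\log^+=\max\{\log,0\}$.

**Theorem 3.** *For finite random variables $(X,Y,V)$, let*

$$J=\mathbb E\log^+\frac{p(X|V,Y)\,p_Y(Y)}{p_X(X)}.$$

*Then, with the infimum over finite $T$ jointly distributed with $(X,Y,V)$,*

$$J-1\ \le\inf_{T:\ I(T;X)=I(T;Y)=0}H(V|Y,T)\ \le\ J+\log(1+J)+40.$$

*Proof.* See Appendix A.4. □

For constant $Y$, this is the entropy bound in the strong functional representation lemma of Li & El Gamal (2018), up to the additive constant. The conditional form of their lemma makes $T$ independent of the pair $(X,Y)$, which forces $H(V|Y,T)\ge I(X;V|Y)$. Separate independence can be much cheaper. If $X,Y$ are independent and uniform on $n$ points and $V=X$, then $I(X;V|Y)=\log n$ while $J=0$.

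## 3 ASYMPTOTIC AND CONTINUOUS SETTING RESULTS

### 3.1 ASYMPTOTIC TRANSPORT WITH A BLOCK CLASSIFIER

The asymptotic formulation of Nguyen et al. (2026a) classifies each reconstructed symbol separately. Applying their one-shot definition to a whole block gives a different problem.

**Definition 3** (Block DRC Function). *Let $D_n(R,C)$ be $D(nR,nC)$ for the instance with laws $p_{S,X}^{\otimes n}$ and $p_Y^{\otimes n}$ and distortion $\frac1n\sum_id(x_i,y_i)$. Set*

$$D^{\rm blk}(R,C)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}D_n(R+\delta,C+\delta).$$

**Theorem 4.** *With the minimum over finite $V$ and laws satisfying $S\leftrightarrow X\leftrightarrow(V,Y)$ and $Y\sim p_Y$,*

$$D^{\rm blk}(R,C)=\min\ \mathbb E\,d(X,Y)\quad\text{s.t.}\quad I(X;V,Y)\le\min\{R,H(Y)\},\quad H(S|V,Y)\le C.$$

*The same formula holds when the classifier has the seed.*

*Proof.* See Appendix A.5. □

### 3.2 GAUSSIAN CASE

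The seed has value only when the target has atoms. An atomless reconstruction can carry the seed in its low-order digits, a familiar device in information hiding.

**Proposition 2.** *Let $X,Y\in\mathbb R^k$ have finite second moments, let $p_Y$ be atomless, and let $d$ be MSE. With seeds in standard Borel spaces, $D(R,C)=D_{\rm seed}(R,C)$. This includes Gaussian models, where the classification loss is a differential entropy.*

*Proof.* Given a code, append an independent uniform variable $U_1$ to its seed. Partition $\mathbb R^k$ into cubes $Q$ of diameter $\delta$. If $p_Y(Q)>0$, both $p_Y(\cdot|Q)$ and the law of $(Y,U,U_1)$ given $Y\in Q$ are atomless. Any two atomless standard Borel probability spaces are isomorphic (Kechris, 1995, Theorem 17.41).

Let $Y'\in Q$ be the image of $(Y,U,U_1)$ under such an isomorphism. Then $Y'\sim p_Y$, $\|Y'-Y\|\le\delta$, the rate does not increase, and $Y'$ determines $(Y,U)$. Let $\delta\to0$. □

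## 4 RELATED WORKS

Common randomness in output-constrained coding has been studied as a resource for the encoder and decoder (Saldi et al., 2015; Liu et al., 2022). Classification constraints of the form $H(S|Y)\le C$ appear in Wang et al. (2025) and Nguyen et al. (2026a;b). We know of no earlier comparison of the two functions in Definition 2. Minimum entropy coupling admits additive approximation guarantees (Cicalese et al., 2019) and has a rate-limited version (Ebrahimi et al., 2024). Those two works concern $S=X$ and have no transport cost.

The closest asymptotic result is due to Cuff & Zhao (2011). They show that an action sequence $Y^n$ can implicitly convey $V^n$, in the sense of empirical coordination, exactly when $I(X;V,Y)\le H(Y)$. The entropy condition in Theorem 4 and the idea of its converse are theirs. Their achievability proof uses typicality and gives neither exact marginals nor a bound uniform over instances. Variables independent of each coordinate of a dataset separately were studied by Rassouli et al. (2019), using linear programming.

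The closest one-shot results concern the simulation of a given channel (Li & El Gamal, 2018; Hill et al., 2026; Li, 2026). We use the ring toss code of Hill et al. as the last step of our construction, and the one nat in Theorem 1 enters there. Theorem 2 is not a channel simulation converse. Its original coupling can be simulated at rate $R$, and the extra nat is forced by the classifier, whichever coupling is chosen.

Our rounding argument borrows from partial coloring (Spencer, 1985; Lovett & Meka, 2015), leverage-score bounds (Spielman & Srivastava, 2011), and the perturbation of extremal auxiliary variables (Gohari & Anantharam, 2012). The lower bound uses an elementary Poisson estimate in the style of Arratia et al. (1989).

## 5 CONCLUSION

We determined the worst-case rate needed to withhold the seed from a classifier at bounded classification loss and no loss in distortion: the threshold is one nat. Consequently, the nonconvex one-shot DRC function agrees with a linear program up to universal shifts of its arguments. We have not decided whether $a=1$ itself is sufficient with a finite $b$. At unlimited rate, we know only that the best $b$ lies between $\log2$ and $40$.

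## REFERENCES

R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen-Stein method. *Ann. Probab.*, 1989.

F. Cicalese, L. Gargano, and U. Vaccaro. Minimum-entropy couplings and their applications. *IEEE Trans. Inf. Theory*, 2019.

P. Cuff and L. Zhao. Coordination using implicit communication. arXiv:1108.3652, 2011.

M. R. Ebrahimi, J. Chen, and A. Khisti. Minimum entropy coupling with bottleneck. *NeurIPS*, 2024.

A. Gohari and V. Anantharam. Evaluation of Marton's inner bound for the general broadcast channel. *IEEE Trans. Inf. Theory*, 2012.

S. Hill, F. Alajaji, T. Linder, and G. Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

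C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

H. Liu, G. Zhang, J. Chen, and A. Khisti. Cross-domain lossy compression as entropy constrained optimal transport. *IEEE J. Sel. Areas Inf. Theory*, 2022.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

N. Nguyen, T. Nguyen, and B. Bose. Cross-domain lossy compression via rate- and classification-constrained optimal transport. *ICLR*, 2026a.

N. Nguyen, H. Tavakoli, A. Vuong, T. Nguyen, and B. Bose. Cross-domain lossy compression via constrained minimum entropy coupling. arXiv:2605.09833, 2026b.

B. Rassouli, F. E. Rosas, and D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711, 2019.

N. Saldi, T. Linder, and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.

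J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

Y. Wang, Y. Wu, S. Ma, and Y.-J. A. Zhang. Task-oriented lossy compression with data, perception, and classification constraints. *IEEE J. Sel. Areas Commun.*, 2025.

## A THEORETICAL RESULTS

### A.1 A ROUNDING THEOREM

A finite pair $(X,W)$ is *singular* if, given $W=w$, the law of $X$ is $p_X$ conditioned on a set $A_w$. We call $A_w$ a *cell* and write $m_w=p_X(A_w)$. Then $I(X;W)=\mathbb E\log(1/m_W)$.

**Theorem A.1.** *Let $(X,W)$ be singular, let $Y=y_W\sim p_Y$ be a function of $W$, and let $0<\varepsilon\le1$. Put*

$$B=\mathbb E\log\big(1+p_Y(Y)/m_W\big)+3\log(1/\varepsilon)+38.$$

*(a) There is a finite $T$ with $I(T;X)=I(T;Y)=0$ and $H(W|Y,T)\le B$.*

*(b) If $S\leftrightarrow X\leftrightarrow W$, there is a code with seed $U'$ and output $Y'$ such that*

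$$\mathbb E\,d(X,Y')\le\mathbb E\,d(X,Y),\quad H(Y'|U')\le I(X;W)+1+\varepsilon,\quad H(S|Y')\le H(S|W)+B+\log3.$$

We use the following result.

**Proposition 3** (Hill et al., 2026, Theorem 1 and Eq. (8)). *For a finite pair $(X,W)$, let*

$$\omega_w(l)=p_X\{x:p(x|w)>l\,p_X(x)\},\qquad I_F=-\mathbb E\int_0^\infty\omega_W(l)\log\omega_W(l)\,dl.$$

*Then $I(X;W)\le I_F$, and the pair can be realized as $W=f(X,U)$ with $U$ independent of $X$ and $H(W|U)\le I_F+1$.*

Let $\mathcal E=\{(x,w):x\in A_w\}$. For a measure $\mu$ on $\mathcal E$, call a function $h$ *balanced* if the signed measure $h\mu$ has zero $X$-marginal and zero $Y$-marginal. Let $\mathbf 1_w$ be the indicator of the pairs with second coordinate $w$. For $0<z\le1$, put $\ell(z)=z(5+\log(1/z))$, and call $\mu$ *$z$-small* if

$$\mu(x,w)\le z\,p_X(x),\qquad\sum_w\mu(x,w)\le p_X(x),\qquad\sum_x\mu(x,w)\le z\,p_Y(y_w).$$

#### A.1.1 TWO LEMMAS ON BALANCED PERTURBATIONS

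**Lemma A.1.** *If $\mu$ is $z$-small, there are balanced functions $\phi_w$, vanishing off the support of $\mu$, with $\sum_w\|\phi_w-\mathbf 1_w\|_{L^2(\mu)}^2\le\ell(z)$.*

*Proof.* Assign $y$, and each $w$ with $y_w=y$, to class $j\ge0$ if $2^{-j-1}<p_Y(y)\le2^{-j}$. Let $\mu_j$ be the restriction of $\mu$ to classes at most $j$, and let $n_j$ count the symbols $y$ in these classes.

In $L^2(\mu_j)$, the span of the functions of $x$ and the functions of $y_w$ is an orthogonal sum $\mathcal F_j\oplus\mathcal R_j$. Here $\mathcal F_j$ consists of the functions of $x$, and $\dim\mathcal R_j\le n_j$. For $w$ in class $j$, let $\phi_w$ be $\mathbf 1_w$ minus its projection on this span, extended by zero. It is balanced, and

$$\|\phi_w-\mathbf 1_w\|^2=\|P_{\mathcal F_j}\mathbf 1_w\|^2+\|P_{\mathcal R_j}\mathbf 1_w\|^2.$$

The $\mathbf 1_w$ of class $j$ are orthogonal, with squared norms at most $z2^{-j}$. By Bessel's inequality applied to an orthonormal basis of $\mathcal R_j$, the second terms sum to at most $z\sum_j2^{-j}n_j\le4z\sum_yp_Y(y)=4z$.

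The first term is $\sum_x\mu(x,w)^2/\mu_j(x)$, where $\mu_j(x)$ is the $X$-marginal. Fix $x$. List the nonzero numbers $c_i=\mu(x,w_i)/p_X(x)\le z$ in order of increasing class, with partial sums $r_i\le1$. The contribution of $x$ is at most $p_X(x)$ times

$$\sum_i\frac{c_i^2}{r_i}\le\sum_ic_i\min\{1,z/r_i\}\le\int_0^1\min\{1,z/r\}\,dr=z(1+\log(1/z)).$$

Adding the two bounds proves the lemma. □

**Lemma A.2.** *Let $\mu$ be $z$-small, and let $g_w\ge0$ have sum $M>0$. There are a balanced $h:\mathcal E\to[-1,1]$ and numbers $s_w\in[-\frac12,\frac12]$ such that, with $s(x,w)=s_w$,*

$$\sum_wg_ws_w^2\ge M/16,\qquad\|h-s\|_{L^2(\mu)}^2\le\ell(z)/2.$$

*Proof.* Put $\Lambda=M/(2\ell(z))$. Maximize $\sum_wg_ws_w^2-\Lambda\|h-s\|^2$ over the compact set of allowed pairs $(h,s)$. Let $\Sigma=\sum_wg_ws_w^2$ at a maximizer. Comparison with $(0,0)$ gives $\Lambda\|h-s\|^2\le\Sigma\le M/4$, which is the second claim.

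On $F=\{|h|=1\}$ we have $|h-s|\ge\frac12$, so $\mu(F)\le4\Sigma/\Lambda$. Apply Lemma A.1 to the restriction of $\mu$ to $\mathcal E\setminus F$. The resulting $\phi_w$ vanish on $F$, are balanced for $\mu$, and satisfy

$$\sum_w\|\phi_w-\mathbf 1_w\|_{L^2(\mu)}^2\le\ell(z)+\mu(F).$$

If $|s_w|<\frac12$, the pair $(h+t\phi_w,\ s+t\mathbf 1_w)$ is allowed for small $|t|$. The second derivative in $t$ is nonpositive, so $g_w\le\Lambda\|\phi_w-\mathbf 1_w\|^2$. These $g_w$ therefore sum to at most $M/2+4\Sigma$. The remaining $g_w$ have $s_w^2=\frac14$ and sum to at most $4\Sigma$. Hence $M\le M/2+8\Sigma$. □

#### A.1.2 PROOF OF THEOREM A.1

**Plans.** Put

$$k_w=1+\frac{m_w}{p_Y(y_w)},\qquad\nu(x,w)=\frac{p_X(x)}{k_w}\ \text{ on }\mathcal E,\qquad\nu_w=\sum_x\nu(x,w)=\frac{m_w}{k_w}\le p_Y(y_w).$$

A *plan* is a function $v\ge0$ on $\mathcal E$ such that $\pi=v\nu$ has marginals $p_X$ and $p_Y$. Plans form a compact polytope. The given law of $(X,W)$ corresponds to a plan $v^0$ that is constant on each cell.

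**A penalty controlling the rate.** For a function $g$ on $(A_w,\nu(\cdot,w))$, let $g^*$ be the decreasing rearrangement of $|g|$, and let $N(r)$ be the measure of $\{|g|>r\}$. Define

$$\|g\|_w=\int_0^{\nu_w}g^*(r)\log\frac{\nu_w}r\,dr=\int_0^\infty N(r)\log\frac{e\nu_w}{N(r)}\,dr.$$

This is a Lorentz norm, since the weight in the first integral is decreasing. The second formula and the Cauchy-Schwarz inequality give, respectively,

$$\|g\|_{L^1}\le\|g\|_w\quad\text{and}\quad\|g\|_w\le\sqrt{2\nu_w}\,\|g\|_{L^2}.\tag{1}$$

Let $G(v)=\sum_w\|v(\cdot,w)\|_w$, so that $G(v^0)=1$. For a plan, $\pi(x|w)/p_X(x)=v(x,w)/(k_w\pi(w))$. Substituting $r=lk_w\pi(w)$ in the definition of $I_F$ gives

$$I_F(\pi)=\mathbb E_\pi\log(1/m_W)+G(v)-1.\tag{2}$$

Let $\mathcal K(v)=\mathbb E_\pi\log[\pi(X|W)/p(X|W)]$, where $p(x|w)=\nu(x,w)/\nu_w$ is the original posterior. We have $I_\pi(X;W)=\mathbb E_\pi\log(1/m_W)+\mathcal K(v)$, so Proposition 3 yields

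$$\mathcal K(v)\le G(v)-1.\tag{3}$$

**An extremal decomposition.** Let $z_j=\varepsilon^3e^{-21-j}$ for $j\ge0$. Define a convex, 1-Lipschitz function $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,(r/z_0)^{1/10}\}$. Put

$$\Psi(v)=\int\psi(v)\,d\nu\in[0,1],\qquad\Phi=G-\varepsilon\Psi.$$

Among finite convex decompositions $v^0=\sum_t\lambda_tv_t$ into plans, with $\lambda_t>0$, choose one minimizing $\sum_t\lambda_t\Phi(v_t)$. A minimizer exists because the convex hull of the graph of $\Phi$ is compact. Comparison with the trivial decomposition gives

$$\sum_t\lambda_tG(v_t)\le1+\varepsilon.\tag{4}$$

Define $T$ by $P(T=t,X=x,W=w)=\lambda_tv_t(x,w)\nu(x,w)$. Since each $v_t$ is a plan, $I(T;X)=I(T;Y)=0$.

Fix $v=v_t$ and $\pi=v\nu$. Minimality implies

$$\tfrac12[\Phi(v+\eta)+\Phi(v-\eta)]\ge\Phi(v)\quad\text{whenever }v\pm\eta\text{ are plans}.\tag{5}$$

We use this to show that $v$ is rarely small. For $j\ge1$, define the *band* $B_{w,j}=\{(x,w)\in\mathcal E:z_{j+1}<v(x,w)\le z_j\}$. Call it *thick* if $\nu(B_{w,j})\ge e^{-2j/5}\nu_w$, and *thin* otherwise.

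**Thick bands.** Fix $j\ge1$ and write $z=z_j$. If $B_{w,j}$ is thick, set $g_w=\pi(B_{w,j})$ and $\beta(x,w)=\min\{v(x,w),z\}$ for all $x\in A_w$. Otherwise set both to zero. Let $M_j=\sum_wg_w$, and suppose $M_j>0$.

The measure $\mu=\beta\nu$ is $z$-small, because $k_w\ge1$, $\mu\le\pi$ and $\nu_w\le p_Y(y_w)$. Take $(h,s)$ from Lemma A.2 and put

$$\eta=h\beta=s\beta+\zeta,\qquad\zeta=(h-s)\beta.$$

Since $h$ is balanced and $|\eta|\le v$, both $v\pm\eta$ are plans.

We have $\|\zeta\|^2_{L^2(\nu)}\le z\ell(z)/2$, and $z\nu_w\le e^{1+2j/5}g_w$ whenever $B_{w,j}$ is thick. By (1) and Cauchy-Schwarz,

$$\Gamma:=\sum_w\|\zeta(\cdot,w)\|_w\le\sqrt{e^{1+2j/5}M_j\,\ell(z)}.$$

On each cell, $v\pm s\beta$ are nonnegative, nondecreasing functions of $v$. Their decreasing rearrangements thus average to that of $v$, which gives $G(v+s\beta)+G(v-s\beta)=2G(v)$. By the triangle inequality,

$$\tfrac12[G(v+\eta)+G(v-\eta)]\le G(v)+\Gamma.$$

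The difference $\frac12[\psi(v+s\beta)+\psi(v-s\beta)]-\psi(v)$ is nonnegative everywhere. On a thick band $B_{w,j}$ we have $\beta=v$ and $\frac32v<z_0$. As $\psi''$ is convex on $(0,z_0)$, the difference there is at least

$$\tfrac12\psi''(v)s_w^2v^2\ge\tfrac1{20}e^{-(j+1)/10}s_w^2v.$$

Adding $\pm\zeta$ changes $\Psi$ by at most $\|\zeta\|_{L^1(\nu)}\le\Gamma$. Since $\sum_wg_ws_w^2\ge M_j/16$,

$$\tfrac12[\Psi(v+\eta)+\Psi(v-\eta)]\ge\Psi(v)+e^{-(j+1)/10}M_j/320-\Gamma.$$

Now (5) gives $\varepsilon e^{-(j+1)/10}M_j\le640\,\Gamma$. Also $\ell(z_j)\le(26+j)\varepsilon^2e^{-21-j}\le26\,\varepsilon^2e^{-21-4j/5}$. Squaring the former inequality, we obtain

$$M_j\le640^2\varepsilon^{-2}e^{6/5+3j/5}\ell(z_j)\le e^{-j/5}/25.$$

Since $\sum_jje^{-j/5}\le25$, it follows that $\sum_jjM_j\le1$.

**Thin bands.** Let $\chi(x,w)=j$ on a thin band $B_{w,j}$, and let $\chi=0$ elsewhere. For every $w$,

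$$\sum_xp(x|w)e^{\chi(x,w)/5}\le\sum_{j\ge0}e^{-j/5}<e^{9/5}.$$

The variational inequality for relative entropy gives $\mathbb E_\pi\chi\le5\mathcal K(v)+9$.

**Proof of (a).** On $B_{w,j}$ we have $\log(1/v)\le\log(1/z_1)+j$. Elsewhere on the support of $v$ we have $\log(1/v)\le\log(1/z_1)$. The two band estimates give

$$\mathbb E_\pi\log(1/v)\le3\log(1/\varepsilon)+32+5\mathcal K(v).$$

Since $\pi(x|w)/p(x|w)=v(x,w)\nu_w/\pi(w)$ and $p_Y(y_w)/\nu_w=1+p_Y(y_w)/m_w$,

$$H_\pi(W|Y)=\mathbb E_\pi\log\frac{p_Y(Y)}{\pi(W)}=\mathbb E_\pi\log\Big(1+\frac{p_Y(Y)}{m_W}\Big)+\mathbb E_\pi\log\frac1v+\mathcal K(v).$$

Average over $t$. By (3) and (4), the average of $\mathcal K(v_t)$ is at most $\varepsilon\le1$. Thus $H(W|Y,T)\le B$.

**Proof of (b).** Extend the joint law so that $S\leftrightarrow X\leftrightarrow(W,T)$. Then $T$ is independent of $(S,X)$. For each $t$, realize the law $v_t\nu$ by Proposition 3 and output $y_W$. This is a code. Denote its rate, distortion and classification loss by $R_t$, $D_t$ and $C_t=H(S|Y,T=t)$. By (2), (4) and (a),

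$$\sum_t\lambda_tR_t\le I(X;W)+1+\varepsilon,\qquad\sum_t\lambda_tD_t=\mathbb E\,d(X,Y),$$

$$\sum_t\lambda_tC_t\le H(S|W,T)+H(W|Y,T)\le H(S|W)+B.$$

Minimize $\sum_t\lambda_t'D_t$ over probability vectors $\lambda'$ with the same averages of $R_t$ and $C_t$. This linear program has three equality constraints, so some minimizer has at most three nonzero entries. Draw $T'\sim\lambda'$, include it in the seed, and use code $T'$. The distortion and rate are as claimed, and $H(S|Y')\le H(S|Y',T')+\log3$. □

### A.2 PROOF OF THEOREM 1

The second inequality follows from $H(S|Y,U)\le H(S|Y)$. For the first, take a code with finite seed that is feasible for $D_{\rm seed}(R,C)$, and set $W=(Y,U)$. The pair $(X,W)$ is singular, with $A_{(y,u)}=\{x:f(x,u)=y\}$ and $m_{(y,u)}=p(y|u)$. Hence $I(X;W)=H(Y|U)\le R$. Moreover,

$$\mathbb E\,\frac{p_Y(Y)}{m_W}=\sum_up_U(u)\sum_{y:\,p(y|u)>0}p_Y(y)\le1.$$

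By Jensen's inequality, the first term of $B$ is at most $\log2$. Apply Theorem A.1(b) and note that $38+\log6<40$. □

### A.3 PROOF OF THEOREM 2

It suffices to find an instance with any finite distortion matrix. Indeed, embed $x\mapsto(e_x,0)$ and $y\mapsto(-\frac12d(\cdot,y),e_y)$ in $\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal Y}$. The squared distance is $d(x,y)$ plus a function of $y$, whose mean is fixed by $p_Y$.

**The source.** Let $q\ge2$ be an integer, $K=q^q$ and $N=q^K$. Consider the complete $q$-ary tree of height $K$. Its $N$ leaves are *players* and its internal nodes are *matches*. Each match independently picks a uniformly random child. Let $S=X$ be the list of these choices.

For a player $i$ and $1\le k\le K$, the *path* of $w=(i,k)$ consists of the ancestors of $i$ at heights $1,\dots,k$. The last of these is its *top*. Let $A_w$ be the event that all matches on the path pick the child leading to $i$, so $m_w=q^{-k}$. The $q^k$ cells with a given top partition $\mathcal X$ according to who wins that match.

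**The target and distortion.** The *type* $j\in\{1,\dots,q\}$ of a player is its position among its siblings, and its cells inherit this type. For a player $i$ of type $j$, divide $\{1,\dots,K\}$ into consecutive intervals $I$ of length $q^j$. The outputs are the pairs $(i,I)$, with

$$p_Y(i,I)=q^j/(NK).$$

For $w=(i,k)$, let $y_w=(i,I)$ with $k\in I$. Call $(x,(i,I))$ *legal* if $x\in A_{(i,k)}$ for some $k\in I$, and let $\kappa$ be the largest such $k$. The distortion is $K-\kappa$ on legal pairs and a large number $\Lambda$ on all others.

**A code for the seeded classifier.** The seed picks a uniform height $k$ and a uniform match at that height. The output is $y_{(i,k)}$, where $i$ wins that match. Each $(i,k)$ has probability $1/(NK)$, so the output has law $p_Y$. The rate is $R=\frac{K+1}2\log q$, and $H(S|Y,U)=H(X)-R=:C$. Since $\kappa\ge k$, we have $D_{\rm seed}(R,C)\le(K-1)/2$.

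Suppose that $D(R+a,C+b)\le D_{\rm seed}(R,C)$ for all $q$ and $\Lambda$. For fixed $q$, the codes form a compact set of distributions on $\mathcal Y^{\mathcal X}$. Letting $\Lambda\to\infty$ gives, for every $q$, a code that uses only legal pairs and satisfies

$$\mathbb E[\kappa]\log q\ge R,\qquad H(Y|U)\le R+a,\qquad I(X;Y)\ge R-b.\tag{6}$$

We derive a contradiction as $q\to\infty$. For this code, let $W=(i,\kappa)$, where $i$ is the player in $Y$. Then $W$ is a function of $(X,Y)$, and we have $Y=y_W$ and $X\in A_W$.

**Step 1. Each output uses few cells.** Let $Z=\log(m_W/p(Y|U))$. By (6), $\mathbb EZ\le a<1$. The cells of one player are nested, and $X$ is independent of $U$. Given $(Y,U)=(y,u)$, the event $Z\le-r$ therefore places $X$ in a single cell of probability at most $e^{-r}p(y|u)$. Hence $P(Z\le-r)\le e^{-r}$ for $r\ge0$, and $\mathbb E|Z|\le3$.

Let $\hat\kappa$ be an integer nearest to $\log_q(1/p(Y|U))$. Then $\mathbb E|\kappa-\hat\kappa|\le2\,\mathbb E|Z|/\log q\to0$. An integer variable with vanishing mean absolute value has vanishing entropy. Thus $H(W|Y,U)=o(1)$ and $H(W|U)\le R+a+o(1)$. With $\theta=p(W|U)/m_W\in(0,1]$, it follows that

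$$\mathbb E\log(1/\theta)\le a+o(1).\tag{7}$$

Since $I(X;W)\le H(W|U)$, we also obtain

$$H(W|Y)=I(X;W)-I(X;Y)\le a+b+o(1).$$

Call $w$ *popular* if $p(w|y_w)\ge1/q$. Each output has at most $q$ popular cells. By Markov's inequality, $W$ is unpopular with probability at most $H(W|Y)/\log q=o(1)$.

**Step 2. Cells used together rarely share a match.** Fix $\tau\in(0,1]$. Let $\mathcal G_u$ be the set of popular $w$ with $p(w|u)\ge\tau m_w$, and put $L_u=\sum_{w\in\mathcal G_u}m_w\le1/\tau$. Write $w\sim w'$ if the two paths share a match, including when $w=w'$. Define

$$\Delta_u=\sum_{w,w'\in\mathcal G_u:\ w\sim w'}m_wm_{w'}.$$

If two paths share a match, the top of the shorter lies on the longer. There are three cases.

*Different heights.* For fixed $w=(i,k)$, the longer cells meeting it have total mass $\sum_{k'>k}q^{k-k'}\le1/(q-1)$. These ordered pairs contribute at most $2/(\tau(q-1))$.

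*Same top and same type.* For fixed $w$, such cells have total mass $1/q$. These pairs contribute at most $1/(\tau q)$.

*Same top and different types.* A cell $w$ of type $j$ satisfies

$$\tau m_wP(w\in\mathcal G_U)\le p(w)\le p_Y(y_w)=q^j/(NK).$$

Fix a popular $w'$ of type $j'$ and height $k$. Its top has $q^{k-1}$ cells of each type. The pairs $(w,w')$ in which $w$ has smaller type thus have expected contribution at most

$$q^{-k}\,q^{k-1}\sum_{j<j'}\frac{q^j}{\tau NK}\le\frac{p_Y(y_{w'})}{\tau q(q-1)}.$$

Summing over the at most $q$ popular cells of each output, and counting both orders, gives at most $2/(\tau(q-1))$.

Altogether, $\mathbb E\Delta_U\le5/(\tau(q-1))=o(1)$.

**Step 3. Nearly independent cells overlap.** Fix $u$ and enumerate $\mathcal G_u$, with masses $m_1,m_2,\dots$. Let $Q_l$ be the probability that $X$ avoids the first $l$ cells. Let $\sigma_l$ be the total mass of the earlier cells whose paths meet that of cell $l$. Cell $l$ is independent of the collection of all other earlier cells, so $Q_{l-1}-Q_l\le m_l(Q_{l-1}+\sigma_l)$. Using $1-m\ge e^{-m}-m^2$, we get

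$$Q_l\ge e^{-m_l}Q_{l-1}-m_l(m_l+\sigma_l).$$

Iterating, and using $X\in A_W$, gives $P(W\in\mathcal G_u|U=u)\le1-e^{-L_u}+\Delta_u$. Therefore

$$\mathbb E\big[(1-\tau/\theta)^+\mathbf 1\{W\text{ popular}\}\,\big|\,U=u\big]=P(W\in\mathcal G_u|U=u)-\tau L_u\le1-\tau+\tau\log\tau+\Delta_u,$$

because $1-e^{-L}-\tau L$ is maximized at $L=\log(1/\tau)$.

Average over $u$ and apply Steps 1 and 2. Since $\tau\min\{1/\tau,1/\theta\}=1-(1-\tau/\theta)^+$, for each fixed $\tau$ we have

$$\liminf_{q\to\infty}\mathbb E\min\{1/\tau,1/\theta\}\ge1+\log(1/\tau).$$

Finally, $\int_0^1\min\{1/\tau,1/\theta\}\,d\tau=1+\log(1/\theta)$ and $\int_0^1(1+\log(1/\tau))\,d\tau=2$. Fatou's lemma gives $\liminf_{q\to\infty}\mathbb E\log(1/\theta)\ge1$. This contradicts (7). □

### A.4 PROOF OF THEOREM 3

We reduce to the singular case by the standard decomposition of a likelihood ratio into level sets.

**Lemma A.3.** *Let $(X,W)$ be finite and let $\rho(x,w)=p(x|w)/p_X(x)$. There is a finite $W'$ determining $W$ such that $(X,W')$ is singular and, for every positive function $c$,*

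$$\mathbb E\log\big(1+c(W)/m_{W'}\big)\le J_c+\log(1+J_c)+2,\qquad J_c=\mathbb E\log^+\big(c(W)\rho(X,W)\big).$$

*Proof.* Given $(X,W)$, draw $L$ uniformly from $(0,\rho(X,W))$. Let $A=\{x:\rho(x,W)>L\}$ and $W'=(W,A)$. The joint density of $(X,W,L)$ is $p_X(x)p(w)\mathbf 1\{l<\rho(x,w)\}$. Hence $(X,W')$ is singular with $m_{W'}=\omega_W(L)$, and $\omega_w$ is the density of $L$ given $W=w$.

For $\alpha>0$, the function $g(r)=\frac\alpha{1+\alpha}\max\{1,r\}^{-1-\alpha}$ is a probability density on $(0,\infty)$ bounded by $1$. Write $c=c(W)$. Then

$$1+\frac c{m_{W'}}\le\frac1{g(cL)}\Big(1+\frac{c\,g(cL)}{\omega_W(L)}\Big),\qquad\mathbb E\,\frac{c\,g(cL)}{\omega_W(L)}\le1.$$

By Jensen's inequality and $L\le\rho(X,W)$, the required expectation is at most $\log2+\log(1+1/\alpha)+(1+\alpha)J_c$. Take $\alpha=1/J_c$, or let $\alpha\to\infty$ if $J_c=0$. □

**Upper bound.** Apply Lemma A.3 to $W=(V,Y)$ with $c=p_Y(Y)$. Then apply Theorem A.1(a) to $W'$ with $\varepsilon=1$.

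**Lower bound.** Let $T$ be feasible, and put $\xi=p(X|W)/p(X|W,T)$, so that $\mathbb E\xi\le1$. The two independence conditions give

$$p(x|w,t)\,p(w|y,t)\,p_Y(y)=p(x,w|t)\le p_X(x).$$

Hence $1/p(W|Y,T)\ge\max\{1,\ p_Y(Y)\rho(X,W)/\xi\}$. Taking logarithms and expectations yields $H(V|Y,T)\ge J-\mathbb E\log^+\xi\ge J-1$. □

### A.5 PROOF OF THEOREM 4

**Achievability.** Take i.i.d. copies of a feasible $(S,X,V,Y)$. Apply Lemma A.3 to $W=(V^n,Y^n)$, generating $W'$ independently of $S^n$ given $(X^n,W)$. For $c=1$, the variable $\log(c\rho)$ is an i.i.d. sum with mean $nI(X;V,Y)\le nR$. For $c=p_Y^{\otimes n}(Y^n)$, its mean is $n[I(X;V,Y)-H(Y)]\le0$. Both variances are $O(n)$, so

$$I(X^n;W')\le nR+O(\sqrt n),\qquad\mathbb E\log\big(1+p_Y^{\otimes n}(Y^n)/m_{W'}\big)=O(\sqrt n).$$

Also $H(S^n|W')\le nH(S|V,Y)\le nC$. Theorem A.1(b) now gives a code with output law exactly $p_Y^{\otimes n}$ and distortion at most $\mathbb E\,d(X,Y)$. Its rate is at most $nR+O(\sqrt n)$, and its classification loss is at most $nC+O(\sqrt n)$.

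**Converse.** Take a block code feasible for $D_n(R+\delta,C+\delta)$. Let $Q$ be an independent uniform index, and put $(S,X,Y)=(S_Q,X_Q,Y_Q)$ and $V=(Y^n,X^{Q-1},Q)$. Then $S\leftrightarrow X\leftrightarrow(V,Y)$, $Y\sim p_Y$, and the distortion is unchanged. The chain rule gives

$$nI(X;V,Y)=I(X^n;Y^n)\le\min\{H(Y^n|U),\ nH(Y)\}.$$

Since $S^{i-1}\leftrightarrow X^{i-1}\leftrightarrow(S_i,Y^n)$,

$$H(S^n|Y^n)\ge\sum_iH(S_i|Y^n,S^{i-1},X^{i-1})=nH(S|V,Y).$$

For each $y$, the support lemma reduces $V$ to $|\mathcal X|+1$ values while preserving $p_{X|Y=y}$, $H(X|V,Y=y)$ and $H(S|V,Y=y)$. The laws then lie in a fixed compact set, and letting $\delta\downarrow0$ proves the converse.

The statement for a classifier with the seed follows from Theorem 1, whose shifts are $O(1/n)$ per symbol. □
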